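# Vectors cost more than scalars: The body order of universal equivariant models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many equivariant models predict a vector or tensor from a point cloud by combining $\nu$-point correlations of the cloud, with coefficients given by a nonlinear network of invariant scalars. Order $\nu=n$ is universal on clouds of $n$ points, whereas practical models use $\nu=2$ or $3$. We determine the order that universality requires. In three dimensions it is $(1+o(1))\log n/\log\log n$, for vectors and for every other output on which rotations act nontrivially. In particular no fixed order suffices, even with unlimited angular resolution and arbitrary scalar networks. In dimension $d$, the order needed to cover all output types is $(\lfloor d/2\rfloor+o(1))\log n/\log\log n$, so the constant is the rank of the rotation group. The upper bound holds for all clouds, including symmetric ones and those with repeated points.

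## 1 Introduction

Forces, dipoles and polarizabilities rotate with the atoms that produce them. A standard way to build this into a model is to take the density of neighbors around an atom, form its $\nu$-fold tensor power, and keep the components that transform like the desired output. Moment tensor potentials [1], symmetry-adapted kernels [2], the atomic cluster expansion [3] and the layers of MACE [4] use this construction. The *correlation order* $\nu$ largely determines their cost. The body order, which also counts the central atom, is $\nu+1$.

A linear model of order $\nu$ misses interactions among more than $\nu$ neighbors. The usual remedy is to multiply the equivariant features by nonlinear functions of invariants. This produces interactions of every order, and one may hope that a small $\nu$ then loses nothing. We ask how large $\nu$ has to be.

A *cloud* is a tuple $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, regarded as a multiset. Outputs lie in a finite-dimensional orthogonal representation $V$ of $\mathrm O(d)$.

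**Definition 1.** A $V$-valued *feature of order $\nu$* is a map
$$F(X)=\sum_{i_1,\dots,i_\nu=1}^n\varphi(x_{i_1},\dots,x_{i_\nu}),\tag{1}$$
where $\varphi:(\mathbb R^d)^\nu\to V$ is an $\mathrm O(d)$-equivariant polynomial of any degree. It is a *scalar feature* if $V$ is the trivial representation $\mathbb R$. A *model of order $\nu$* is a finite sum
$$h(X)=\sum_j f_j\big(I_1(X),\dots,I_k(X)\big)\,F_j(X),\tag{2}$$
with continuous $f_j$, and with scalar features $I_i$ and $V$-valued features $F_j$ of order at most $\nu$. We write $\nu(n,V)$ for the least order at which these models are *universal*: they uniformly approximate every continuous, equivariant, permutation-invariant map from $n$ points in the unit ball to $V$.

**Our contributions:** To our knowledge it was open whether $\nu(n,V)$ is bounded in $n$ for vector outputs. We show that it is not, and we find its growth rate with the exact constant.

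Put $a=\lfloor d/2\rfloor$ and $\lambda(n)=\log n/\log\log n$. Split $\mathbb R^d$ into $a$ coordinate planes, plus an axis if $d$ is odd. Let $R_\theta$ rotate the planes by angles $\theta_1,\dots,\theta_a$. A vector $m\in\mathbb Z^a$ is a *weight* of $V$ if some nonzero linear map $\xi:V\to\mathbb C$ satisfies $\xi(R_\theta w)=e^{i\,m\cdot\theta}\xi(w)$ for all $\theta$ and $w$.

**Theorem 1.** Fix $d\ge2$ and let $n\to\infty$.

(a) $\nu(n,V)\le(a+o(1))\,\lambda(n)$, uniformly in $V$.

(b) If $V$ has a weight with $b\geq1$ nonzero entries, then $\nu(n,V)\ge(b-o(1))\,\lambda(n)$. This holds even if the coefficients in (2) are arbitrary functions of $X$.

For $d=2,3$ the bounds match for every $V$ on which rotations act nontrivially. For general $d$ they match for $V=(\mathbb R^d)^{\otimes a}$, which has the weight $(1,\dots,1)$. The proof also shows that scalar outputs need order at most $O(\sqrt{\log n})$, so they are strictly cheaper.

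Section 2 reviews earlier work. Section 3 proves Theorem 1, with the longer steps in Appendices A–C. Section 4 gives small examples, Section 5 draws a consequence for depth, and Section 6 discusses limitations.

## 2 Related work

**Completeness of density correlations:** Pozdnyakov et al. [5] found noncongruent clouds with the same scalar features of orders two and three, and Domina and Ceriotti [6] found examples at higher orders. Completeness is known when the order grows linearly with $n$, for scalars [7] and for tensors [8]. Hordan et al. [9] add a quadratic bound on the polynomial degree, with correlation order $n-1$. Other complete invariants apply nonlinearities inside the sum over points [10, 11], and are not of the form (1).

**Equivariant maps from invariants:** Villar et al. [12] write equivariant vector functions as combinations of the inputs with invariant coefficients. We use the stabilizer argument of their Lemma 3: a transformation that fixes the input must fix the output. Cen et al. [13] use this principle to show that features of low angular degree vanish on symmetric clouds, and [9] uses two regular polygons to bound the degree from below. Our hard clouds have no symmetry, and we apply the principle to each part of the sum (1) separately. The arithmetic is the same as for diameters of integral circulant graphs [14].

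**Reconstruction from small subsets:** Counting arguments reconstruct finite sets from their subsets of logarithmic size [15]. For clouds of distinct points, a similar halving argument gives order $O(\log n)$ in our problem. In the plane, subsets of at most 18 points determine a set [16]. That result rests on Galois arguments for abelian groups [17, 18], which we also use, together with the Helly property of cosets studied by Domokos [19].

**Uniform spectral gaps:** Becker and Breuillard [20] derive uniform spectral gaps for linear groups from the height gap theorem [21] and the product formula. Appendix C uses the same two tools. We need information about translates of a set that overlap in a small fraction, which their gap does not supply (see [20, §1.5.7]).

## 3 The order of universal models

From now on, constants in $O(\cdot)$ depend only on $d$. We write $H_X=\{g\in\mathrm O(d):gX=X\}$, and $V^{H_X}$ for the subspace it fixes. An equivariant, permutation-invariant map takes its value at $X$ in $V^{H_X}$.

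**A criterion for universality:**

**Lemma 2.** Let a compact group act linearly on finite-dimensional spaces $W$ and $V$. Every equivariant map from a finite union of orbits in $W$ to $V$ extends to an equivariant polynomial.

*Proof.* These maps are continuous and form a finite-dimensional space. By Weierstrass approximation and averaging, the restrictions of equivariant polynomials form a dense subspace, hence the whole space. ∎

**Lemma 3.** Models of order $\nu$ are universal if

(i) for every $X$, the values at $X$ of the $V$-valued features of order at most $\nu$ span $V^{H_X}$, and

(ii) the scalar features of order at most $\nu$ separate noncongruent clouds.

Condition (i) is necessary, even with arbitrary coefficients.

*Proof.* By Lemma 2 for $\mathrm O(d)\times S_n$, each vector in $V^{H_X}$ is the value at $X$ of some target map. This gives necessity.

Given a target $h$ and $\varepsilon>0$, use (i) to choose for each $X$ a feature $F$ with $F(X)=h(X)$. The open invariant sets $\{\|F-h\|<\varepsilon\}$ cover the compact domain. Take a finite subcover and an invariant partition of unity $(f_j)$ subordinate to it. Then $\|\sum_j f_jF_j-h\|<\varepsilon$. By (ii) and Stone–Weierstrass, each $f_j$ is a uniform limit of polynomials in the scalar features. ∎

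**The lower bound:**

*Proof of Theorem 1(b).* Let $m$ be the weight and $\xi$ its functional. Take the first $r\ge2$ primes $p_1,\dots,p_r$ exceeding $2$ and all $|m_j|$, and let $N$ be their product. In each plane $j$ and for each $i\le r$, place a centered regular polygon $C_{ji}$ with $N/p_i$ vertices. Give all polygons different radii. In each plane, let the phases of the first two polygons differ by an irrational multiple of $\pi$.

Suppose $n>arN$, and fill the cloud up to $n$ points. If $d$ is odd, use points on the axis with distinct new norms. If $d$ is even, use copies of the origin.

The resulting cloud $X$ has $H_X=\{1\}$. Indeed, a symmetry preserves each polygon and fixes the axis. On a plane it cannot be a reflection, by the choice of phases. So it is a rotation there, of order dividing $\gcd_i(N/p_i)=1$.

Let $\nu<br$. Split the sum (1) into parts, according to the polygon or filler point from which each argument is taken. Each part omits some polygon $C_{ji}$ with $m_j\ne0$. The rotation of plane $j$ by $2\pi/p_i$ preserves every other polygon and fixes the filler points. It therefore fixes the value $w$ of this part. Then $\xi(w)=e^{2\pi\sqrt{-1}\,m_j/p_i}\xi(w)$, so $\xi(w)=0$.

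All feature values thus lie in $\ker\xi\ne V$, and (i) fails. By the prime number theorem $\log N=(1+o(1))\,r\log r$, so we may take $r=(1-o(1))\lambda(n)$. ∎

**Reduction to a finite abelian group:** Let $\mu_Y(x)$ be the multiplicity of $x$ in a cloud $Y$. We consider real polynomials $P$ in finitely many of the variables $y_x$, $x\in\mathbb R^d$. Substituting $y_x=\mu_Y(gx)$ gives a function $P_Y(g)$ on $\mathrm O(d)$. It satisfies $P_Y(hg)=P_Y(g)$ for $h\in H_Y$. Its right translate $g\mapsto P_Y(gs)$ comes from a polynomial of the same degree, obtained by replacing $y_x$ with $y_{sx}$.

We will construct a polynomial $P$ of low degree for which $P_X$ is the indicator of $H_X$. The first step is proved in Appendix B.

**Proposition 4.** Let $X$ be a cloud of $n\ge2$ points spanning $\mathbb R^d$, $d\geq1$. There are a finite abelian group $\Lambda\subset\mathrm O(d)$ and a monomial $P$ of degree $O(\sqrt{\log n})$ such that:

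- the indices of the variables in $P$ span $\mathbb R^d$;
- $P_X(1)>0$;
- $P_X$ is supported on $O(1)$ cosets $b\Lambda$.

**Finite abelian groups:** Let $\Lambda\subset \mathrm O(d)$ be finite and abelian. It is diagonalizable over $\mathbb C$, so all its subgroups and quotients have at most $d$ generators.

The complex span of the functions $t\mapsto\mu_X(tx)$ on $\Lambda$ is invariant under translation. It is therefore spanned by the set $\Sigma(\Lambda)$ of characters that it contains. The common kernel of these characters is $H_X\cap\Lambda$.

**Lemma 5.** Let $\chi\in\Sigma(\Lambda)$ have order $M$. There is a polynomial $P^\chi$ of degree at most $3$ with $P^\chi_X=1_{\ker\chi}$ on $\Lambda$. Degree $2$ suffices if $M$ is odd, and degree $1$ suffices if $M$ is prime.

*Proof.* Multiplicities are rational, so Galois conjugation gives $\chi^u\in\Sigma(\Lambda)$ for every unit $u$ modulo $M$. If $M$ is prime, every nonzero residue is a unit. By the Chinese remainder theorem, every residue is a sum of two units if $M$ is odd. If $M$ is even, the even residues are sums of two units and the odd residues are sums of three. Now expand $1_{\ker\chi}=M^{-1}\sum_{j<M}\chi^j$ and take real parts. ∎

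The next lemma is the source of the constant in Theorem 1.

**Lemma 6.** If $X$ spans $\mathbb R^d$, there is a polynomial $Q$ of degree at most $(a+o(1))\lambda(n)$ with $Q_X=1_{H_X\cap\Lambda}$ on $\Lambda$. The error term does not depend on $X$ or $\Lambda$.

*Proof.* Start with $\Lambda'=\Lambda$ and $Q=1$. In each step we pick $\chi\in\Sigma(\Lambda')$, multiply $Q$ by $P^\chi$, and replace $\Lambda'$ by $\ker\chi$. Throughout, $Q_X=1_{\Lambda'}$ on $\Lambda$, and $\Lambda'$ contains $H_X\cap\Lambda$. Let $D$ be the dual group of $\Lambda'/(H_X\cap\Lambda)$, which is generated by $\Sigma(\Lambda')$. We must make $D$ trivial. Put $\beta=\lambda(n)$.

*Bounding the size.* Decompose $\mathbb R^d$ into lines, on which $\Lambda$ acts by signs, and at most $a$ planes. On plane $j$ it multiplies a complex coordinate $z_j$ by a character $\chi_j$. Since $X$ spans, Newton's identities give some $1\le k\le n$ with $\sum_i z_j(x_i)^k\neq0$. We have
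$$\sum_{x\in\Lambda X}z_j(x)^k\mu_X(tx)=\chi_j(t)^{-k}\sum_i z_j(x_i)^k,$$
so $\chi_j^{-k}\in\Sigma(\Lambda)$. One step per plane gives $|\Lambda'|\le2^dn^a$, at a total degree of at most $3a$.

*Small primes.* For each prime $p\le\beta$, use at most $d$ characters in $\Sigma(\Lambda')$ that span $D/pD$. Afterwards $p\nmid|D|$. This adds degree $O(\beta/\log\beta)=o(\lambda(n))$.

*Large primes.* Now take any nontrivial $\chi\in\Sigma(\Lambda')$. Its order is either a prime greater than $\beta$ or an odd number greater than $\beta^2$. By Lemma 5, each unit of degree divides $|D|$ by at least $\beta$. The remaining degree is at most $\log(2^dn^a)/\log\beta=(a+o(1))\lambda(n)$. ∎

Telling $\Lambda$-orbits apart is much cheaper. We prove the following in Appendix A.

**Lemma 7.** If $\sum_{t\in\Lambda}P_X(t)=\sum_{t\in\Lambda}P_Y(t)$ for all $P$ of degree at most $3d+9$, then $Y=tX$ for some $t\in\Lambda$.

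**The upper bound:**

*Proof of Theorem 1(a).* We verify the conditions of Lemma 3. Let $U$ be the span of $X$. If $U=0$, constant features give (i) at $X$, and $\sum_i\|x_i\|^2$ separates $X$ from other clouds. Otherwise we apply the preceding results inside $U$, and we write $H=H_X\cap\mathrm O(U)$.

Take $P$ and $\Lambda$ from Proposition 4. Call a polynomial *averaged* if it is the sum of the right $\Lambda$-translates of a polynomial of degree at most $3d+9$. Its values are constant on each coset $g\Lambda$.

Suppose a coset $b\Lambda$ meets the support of $P_X$ and $b\notin H\Lambda$. Lemma 7, applied to $b^{-1}X$, gives an averaged $J$ with $J_X(b)\ne J_X(1)$. Multiply $P$ by $(J-J_X(b))^2$ for each of these $O(1)$ cosets, and let $Z$ be the sum of the right $\Lambda$-translates of the product. Then:

- $\deg Z=O(\sqrt{\log n})$;
- $Z_Y\ge0$ for every cloud $Y$;
- $Z_X$ is a positive multiple of $1_{H\Lambda}$.

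With $Q$ from Lemma 6, $(ZQ)_X$ is a positive multiple of $1_H$.

Next we convert polynomials into features. Each monomial $y_{p_1}\cdots y_{p_k}$ of a multiple of $Z$ has an index tuple $p$ that spans $U$. For $w\in V^{H_X}$, set $\varphi(gp)=gw$ on the $\mathrm O(d)$-orbit of $p$, and $\varphi=0$ elsewhere. This is well defined, because the stabilizer $\mathrm O(U^\perp)$ of $p$ fixes $w$. For any cloud $Y=(x_1',\dots,x_n')$ in $U$,
$$\sum_{i_1,\dots,i_k}\varphi(x'_{i_1},\dots,x'_{i_k})=\sum_{g\in\mathrm O(U)}\ \prod_{j\le k}\mu_Y(gp_j)\ gw.\tag{3}$$
By Lemma 2 we can replace $\varphi$ with an equivariant polynomial, without changing (3) on any given finite collection of clouds.

Applying (3) to the monomials of $ZQ$ gives a sum of features whose value at $X$ is a positive multiple of $\sum_{g\in H}gw=|H|w$. This proves (i) at order $(a+o(1))\lambda(n)$.

For (ii), suppose $Y$ has the same scalar features as $X$ up to order $\deg Z+6d+18$. Sums of Gram determinants show that their spans have equal dimension, so we may assume that $Y$ spans $U$. By (3) with $V=\mathbb R$,
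$$\sum_gZ_Y(g)>0,\qquad\sum_gZ_Y(g)\big(J_Y(g)-J_X(1)\big)^2=0$$
for every averaged $J$, since both statements hold for $X$. Pick $g$ with $Z_Y(g)>0$. Then $J_Y(g)=J_X(1)$ for every averaged $J$, and Lemma 7 shows that $g^{-1}Y$ is congruent to $X$. ∎

For scalar outputs (i) is automatic, so the last step gives $\nu(n,\mathbb R)=O(\sqrt{\log n})$.

## 4 Examples

**Order two, 31 points:** In a plane through the origin of $\mathbb R^3$, take concentric regular polygons with $6$, $10$ and $15$ vertices, different radii and generic phases. The only nontrivial symmetry is the reflection in that plane, so symmetry allows any dipole in the plane. Any two of the polygons share a nontrivial rotation, so every vector feature of order two is zero. Every model of order two therefore predicts a zero dipole.

Three points at a time do detect a direction. With a complex coordinate $z$ on the plane and $s_k=\sum_i z_i^k$, the product $s_6s_{10}\overline{s_{15}}$ is nonzero and transforms as a planar vector.

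**Order three, 247 points:** Take polygons with $30$, $42$, $70$ and $105$ vertices. Any three of these numbers share a prime factor, but the four are coprime. Again any dipole in the plane is allowed, and every model of order three predicts zero.

## 5 How many tensor products are needed?

Consider a network that receives the moments $\sum_ix_i^{\otimes k}$ of a single cloud. Each layer applies pairwise tensor products, equivariant linear maps, and gates that are continuous functions of the available scalars.

After $L$ layers, every output is a combination of features of order at most $2^L$, with invariant coefficients. Conversely, each such feature is an equivariant linear image of products of at most $2^L$ moments, so $L$ layers compute it. By Theorem 1, in each fixed dimension $d\ge2$ the least universal depth for vector outputs is
$$\log_2\frac{\log n}{\log\log n}+O(1).$$

## 6 Limitations and caveats

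Theorem 1 concerns expressive power in the worst case. It does not bound the number of features, their polynomial degree or their conditioning. The constants in Proposition 4 are very large, so the upper bound is only informative asymptotically. We did not optimize the term $O(\sqrt{\log n})$, since any $o(\lambda(n))$ bound would serve.

For vector outputs in dimension $d\ge4$ we obtain the growth rate $\Theta(\lambda(n))$, but we only locate the constant between $1$ and $\lfloor d/2\rfloor$.

The lower bound is specific to the form (2). It does not apply when each point receives its own coefficient, computed nonlinearly from the other points, as happens under repeated message passing.

## A Separating orbits of a finite abelian group

**Proof of Lemma 7:** Define $\Sigma=\Sigma(\Lambda)$ and $P^\chi$ with respect to $X$. For $P=P^\chi$, apply the hypothesis to $(P^2-P)^2$, to $(P(\cdot\,s)-P)^2$ with $s\in\ker\chi$, and to $P$ itself. These show that on $\Lambda$, the function $P^\chi_Y$ is the indicator of a single coset $C_\chi$ of $\ker\chi$. A product of $d+1$ of the $P^\chi$ has positive sum for $X$, so any $d+1$ of these cosets meet.

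We claim that all of them meet. A coset is the product of its components in the Sylow subgroups, so it suffices to treat one Sylow subgroup $\Lambda_p$. The restrictions of the $\chi\in\Sigma$ to $\Lambda_p$ generate a $p$-group of rank at most $d$, and so at most $d$ of them already generate it. The corresponding components intersect in a coset of the common kernel of all these restrictions. Every other component meets that coset, and therefore contains it. Hence there is $t_0\in\bigcap_\chi C_\chi$.

Fix $x\in\mathbb R^d$ and any character $\chi$ of $\Lambda$. Put $\ell=|\Lambda|^{-1}\sum_s\overline{\chi(s)}\,y_{sx}$. On $\Lambda$ we have $\ell_X=c_\chi\chi$ and $\ell_Y=c'_\chi\chi$ for constants $c_\chi,c'_\chi$. The hypothesis for $|\ell|^2$ gives $|c_\chi|=|c'_\chi|$. If $c_\chi\ne0$, then $\chi\in\Sigma$, and the hypothesis for $\ell P^\chi$ gives $c_\chi=c'_\chi\chi(t_0)$. So this equality holds for every $\chi$. Summing over $\chi$ yields $\mu_X(x)=\mu_Y(t_0x)$. ∎

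## B Reduction to a finite abelian group

We use two statements about finite sets of matrices. The first is proved in Appendix C.

**Proposition 8.** For each $m\ge2$ there is a constant $C$ such that, for every finite nonempty $A\subset\mathrm{SO}(m)$ and every $K\ge2$, the set
$$\{g\in\mathrm{SO}(m):|A\cap gA|\ge|A|/K\}$$
is covered by at most $K^C$ proper linear subspaces of $\mathbb R^{m\times m}$.

Below, an *algebra* is a subalgebra of $\mathbb R^{m\times m}$ that contains $1$ and is closed under transposition.

**Lemma 9.** Let a finite nonempty set $B\subset\mathrm O(m)$ be covered by at most $M$ subspaces of dimension at most $e$, where $M\ge2$. There is $s\in B^{-1}B$ such that the nonempty set $B'=B\cap Bs^{-1}$ satisfies one of the following.

(i) $B'$ is covered by at most $M^7$ subspaces of dimension less than $e$, each contained in an original one.

(ii) One original subspace equals $b\mathcal A$, where $b\in B$ and $\mathcal A$ is an algebra spanned by elements of $B^{-1}B$. Every element of $b^{-1}B'$ normalizes $\mathcal A$, and $g\mathcal A$ takes at most $M^2$ values for $g\in B'$.

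*Proof.* Call a subspace $Z$ of the cover *rich* if $\dim Z=e$ and $B\cap Z$ cannot be covered by $M^4$ proper subspaces of $Z$. Replace the others by a total of at most $M^5$ subspaces $W$ of dimension less than $e$. For rich $Z_i,Z_j$, let $E_{ij}=\{s:Z_is\subset Z_j\}$. This is a subspace of dimension at most $e$, because $Z_i$ contains an invertible matrix.

Suppose some $s\in B^{-1}B$ lies in no $E_{ij}$. Then $B'$ is covered by the subspaces $W$, $Z_i\cap Ws^{-1}$ and $Z_i\cap Z_js^{-1}$. They number at most $M^5+M^6+M^2\le M^7$, so (i) holds.

Otherwise fix a rich $Z$. For $g\in B$, the subspaces $\{z\in Z:z^\top g\in E_{ij}\}$ cover $B\cap Z$, so one of them is $Z$. By dimension, $Z^\top g=E_{ij}$. Thus $Z^\top g$ takes at most $M^2$ values. It also follows that the subspaces $\{z\in Z:Z^\top z\subset E_{ij}\}$ cover $B\cap Z$. By richness, $Z^\top Z$ lies in a single $E_{ij}$.

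Fix $b\in B\cap Z$ and put $\mathcal D=Zb^{-1}$, which contains $1$. The span of $\mathcal D^\top\mathcal D$ has dimension at most $e$ and contains both $\mathcal D$ and $\mathcal D^\top$. Hence $\mathcal D$ is an algebra, and so is $\mathcal A=b^{-1}\mathcal Db=b^{-1}Z$. By richness, $\mathcal A$ is spanned by $b^{-1}(B\cap Z)$.

For $g,g'\in B$, the subspace $\mathcal Dg=bZ^\top g$ takes at most $M^2$ values, so $g^{-1}\mathcal Dg'$ takes at most $M^4$. By richness there is $s\in b^{-1}(B\cap Z)$ that lies in none of the latter subspaces except $\mathcal A$.

If $g,gs\in B$, then $s\in g^{-1}\mathcal Dgs$, so $g^{-1}\mathcal Dg=\mathcal As^{-1}=\mathcal A$. Therefore $b^{-1}g$ normalizes $\mathcal A$, and $g\mathcal A=\mathcal Dg$. This is (ii). ∎

Since (i) lowers the dimension, repeated use of the lemma reaches (ii) within $m^2$ steps.

**Cells:** Fix a basis $p_1,\dots,p_d$ consisting of points of $X$, and let
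$$A=\{g\in\mathrm O(d):gp_1,\dots,gp_d\in X\}.$$
Then $1\le|A|\le n^d$. A *$k$-cell* is a nonempty intersection of $k\geq1$ right translates of $A$. It is the support of $P_X$ for a monomial $P$ of degree $dk$ whose indices span $\mathbb R^d$. Right translates of $k$-cells are $k$-cells.

**Lemma 10.** Let a $k$-cell $B$ meet a coset $\gamma L$, where $L\subset\mathrm O(d)$ is compact, connected and nonabelian. Then $B$ contains an $O(k+\sqrt{\log n})$-cell whose intersection with $\gamma L$ is covered by $O(1)$ cosets of compact connected groups of smaller dimension.

*Proof.* Translating by $\gamma^{-1}$ on the right and conjugating $L$, we may assume $\gamma=1$. Let $\pi:L\to G\subset\mathrm{SO}(m)$ be the adjoint action on a simple ideal of the Lie algebra of $L$, with image $G$. Here $3\le m\le d^2$. The group $G$ has no nontrivial proper closed normal subgroup. It acts absolutely irreducibly, so it spans $\mathbb R^{m\times m}$.

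Let $A'\supset B$ be a right translate of $A$. Put
$$\bar A=\pi(A'\cap L),\quad N=|\pi(B\cap L)|,\quad r=\lceil\sqrt{\log n}\,\rceil,\quad K=2N^{1/r}.$$
Fix $b\in B\cap L$. Choose $\alpha_1,\dots,\alpha_r\in A'\cap L$ so that their images are independent and uniform in $\bar A$. The set
$$B_1=\{g\in B:gb^{-1}\alpha_i\in A'\text{ for all }i\}$$
is a $(k+r)$-cell containing $b$.

Consider $u\in\pi((B\cap L)b^{-1})$ with $|\bar A\cap u\bar A|<|\bar A|/K$. It remains in $\pi((B_1\cap L)b^{-1})$ with probability less than $K^{-r}<1/N$. For some choice of the $\alpha_i$, no such $u$ remains. By Proposition 8, $\pi(B_1\cap L)$ is then covered by $K^{O(1)}$ proper subspaces.

Apply Lemma 9 to this image, repeatedly, until (ii) holds. At each step lift $s$ to an element $g^{-1}g'$, with $g,g'$ in the current cell and in $L$. Intersect the cell with its right translate by the inverse of this lift. The new cell uses twice as many translates and contains $g$, and its part in $L$ maps into the set $B'$ of Lemma 9. We end with a proper algebra $\mathcal A$ spanned by elements of $G$. There are two cases.

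- If $\dim\mathcal A\ge2$, the image lies in a coset of the normalizer $N_G(\mathcal A)$. This is a proper subgroup. Otherwise $\mathcal A\cap G$ would be a nontrivial closed normal subgroup, and $\mathcal A$ would contain $G$.
- If $\dim\mathcal A=1$, the image has at most $K^{O(1)}$ elements. So $\log N$ has been replaced by $O(1+r^{-1}\log N)$.

In the second case run the construction once more. Initially $\log N\le d\log n$, so either the first case occurs or the image ends with $O(1)$ elements.

The part of the cell in $L$ is now covered by $O(1)$ cosets of $\ker\pi$ or of $\pi^{-1}N_G(\mathcal A)$. Both groups have smaller dimension than $L$. It remains to see that they have $O(1)$ components. There are finitely many possible $G$ up to conjugacy. The component group of $\ker\pi$ is a quotient of the finite fundamental group of $G$. The groups $N_G(\mathcal A)$ form a semialgebraic family, so their numbers of components are bounded. ∎

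**Proof of Proposition 4:** Start with the cell $A$, covered by the two cosets of $\mathrm{SO}(d)$. As long as the cell meets a coset of a nonabelian group in the cover, apply Lemma 10 and replace that coset. Dimensions decrease and the branching is $O(1)$, so this stops after $O(1)$ applications. We obtain an $O(\sqrt{\log n})$-cell covered by $O(1)$ cosets of tori.

Each torus spans a commutative algebra $\mathcal C$. Apply Lemma 9 in $\mathrm O(d)$ to the cover by the subspaces $\gamma\mathcal C$, until (ii) holds. The resulting algebra satisfies $b\mathcal A\subset\gamma\mathcal C$ for one of them. This forces $\gamma\mathcal C=b\mathcal C$, so $\mathcal A\subset\mathcal C$. The new cell $B$ is therefore covered by $O(1)$ cosets $gT$ of a single abelian group $T=\mathcal A\cap\mathrm O(d)$.

The quotient of $T$ by its torsion subgroup has a translation-invariant total order. This induces a preorder on each coset $gT$. Let $A'\supset B$ be a right translate of $A$, and treat in turn each coset $gT$ that still meets $B$. Choose $b$ minimal in $B\cap gT$ and $\alpha$ maximal in $A'\cap gT$. Replace $B$ by $\{x\in B:xb^{-1}\alpha\in A'\}$, which uses one more translate. The element $b$ survives. Any survivor $x\in gT$ satisfies $x\le b$, so $b^{-1}x$ is torsion.

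Let $\Lambda\subset T$ be the finite group generated by these finitely many torsion elements. The cell lies in $O(1)$ cosets of $\Lambda$. Finally, translate the cell on the right so that it contains $1$, and conjugate $\Lambda$ accordingly. ∎

## C Overlapping translates of a finite set

**Proof of Proposition 8:** In this appendix constants depend only on $m$. Let $q=m^2$. Inside the set to be covered, take a maximal subset $S$ in which any $q$ or fewer elements are linearly independent. Every element of the set lies in the span of at most $q-1$ elements of $S$. So it suffices to prove $|S|\le K^{O(1)}$. Passing to a subset, we assume $|S|=2N^2$ with $N$ larger than a constant, and we show $N\le K^{O(1)}$.

Membership in $\mathrm{SO}(m)$, distinctness, linear independence, and the relations $sx=x'$ that hold for $s\in S$ and $x,x'\in A$ form a finite semialgebraic system over $\mathbb Q$. By Tarski's theorem it has a real algebraic solution. We may therefore assume that all entries lie in a number field $\mathbb K$.

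**Heights:** For each place $v$ of $\mathbb K$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value, and put $n_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The archimedean weights sum to $1$. The product formula states that $\sum_vn_v\log|z|_v=0$ for $z\in\mathbb K^\times$.

For $g\in\mathrm{SL}_m(\overline{\mathbb K_v})$ let $\ell_v(g)=\log\|g\|_v\geq0$. The operator norm is taken for the Euclidean norm at archimedean places, and for the maximum norm elsewhere. Let $U_v=\{\ell_v=0\}$. There is a Cartan decomposition $g\in U_v\operatorname{diag}(\alpha_1,\dots,\alpha_m)U_v$ with $|\alpha_1|_v=\|g\|_v$. Let $\rho_v(g)$ be the Euclidean length of $(\log|\alpha_i|_v)_i$. Then
$$\ell_v(g)\le\rho_v(g)=\rho_v(g^{-1})\le2m\,\ell_v(g).$$

The pseudometric $d_v(x,x')=\rho_v(x^{-1}x')$ is that of the symmetric space or the Bruhat–Tits building. In the latter case, finitely many points always lie in the building of a finite extension. Midpoints are obtained by taking square roots of the $\alpha_i$. The midpoint $c$ of $x,x'$ satisfies the CAT(0) inequality [23]:
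$$d_v(z,c)^2\le\tfrac12d_v(z,x)^2+\tfrac12d_v(z,x')^2-\tfrac14d_v(x,x')^2.\tag{4}$$

Let $\mathbb G$ be the group of families $(g_v)$ with $g_v\in U_v$ for almost all $v$. It contains $\mathrm{SL}_m(\mathbb K)$ diagonally. Write $\ell=\sum_v n_v\ell_v$ and $\operatorname{dist}=\sum_vn_vd_v$. For $B\subset S$ define
$$\operatorname{rad}(B)=\inf_{o,o'\in\mathbb G}\ \max_{t\in B}\operatorname{dist}(o,to').$$

We cite two theorems.

- *Height gap* [21]. There is $\varepsilon(m)>0$ such that, if a finite set $E\subset\mathrm{SL}_m(\mathbb K)$ containing $1$ generates a group that is not virtually solvable, then $\lim_kk^{-1}\sum_vn_v\max_{g\in E^k}\ell_v(g)\ge\varepsilon(m)$.
- *Mal'cev–Platonov* [22]. A virtually solvable subgroup of $\mathrm{GL}_m(\mathbb C)$ has a triangularizable subgroup of index at most some $J(m)$.

Let $B\subset S$ have $qJ$ elements, pick $t_0\in B$, and put $E=Bt_0^{-1}$. Any $q$ elements in one coset of a triangularizable group are linearly dependent, so $E$ does not generate a virtually solvable group. By the triangle inequality, the limit in the height gap is at most $\sum_{g\in E}\operatorname{dist}(o,go)$ for every $o$. Hence it is at most $2qJ\operatorname{rad}(B)$. Thus every subset of $S$ with at least $qJ$ elements has radius at least $h_0=\varepsilon/(2qJ)$.

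**A cluster of small radius:** Choose disjoint $N$-element sets $B_1,\dots,B_N\subset S$ in turn, each of least radius among the $N$-subsets of the unused elements. Let matrices act on $\ell^2(\mathrm{SL}_m(\mathbb K))$ by left translation. Put $f=1_A/\sqrt{|A|}$ and $f_i=N^{-1}\sum_{t\in B_i}tf$.

Since $\langle f_i,f\rangle\ge1/K$, we have $\|\sum_i f_i\|^2\ge N^2/K^2$. So some $i$ satisfies $\langle f_i,\sum_{j\ge i}f_j\rangle\ge N/(2K^2)$. Fix this $i$, and set
$$B=B_i,\quad h=\operatorname{rad}(B)\ge h_0,\quad R=S\setminus\bigcup_{j<i}B_j,\quad T=|R|^{-1}\sum_{s\in R}s.$$
Then $N^2\le|R|\le2N^2$, and no $N$-subset of $R$ has radius less than $h$. Pointwise $Tf\ge(2N)^{-1}\sum_{j\ge i}f_j$, which gives
$$\|T^*f_i\|\ge\langle f_i,Tf\rangle\ge1/(4K^2).\tag{5}$$
Fix $o,o'\in\mathbb G$ with $\operatorname{dist}(o,to')\le2h$ for all $t\in B$.

**Claim 1.** There is a constant $C_1$ such that every $u\in\mathrm{SL}_m(\mathbb K)$ with $\operatorname{dist}(o,uo)\ge C_1h$ satisfies $\langle uf_i,f_i\rangle\le16mq/N$.

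*Proof.* The number $N^2|A|\langle uf_i,f_i\rangle$ counts the solutions of $utx=t'x'$ with $t,t'\in B$ and $x,x'\in A$. Write $\tilde u=o^{-1}uo$, $\tilde t=o^{-1}to'$, $\tilde x=o'^{-1}x$ and $D=\operatorname{dist}(o,uo)$.

We show that for fixed $x$, fewer than $8mq$ elements $t$ occur in solutions with $\ell(\tilde x')\le\ell(\tilde x)$. There are then at most $8mqN|A|$ such solutions. The same argument for $u^{-1}$ counts the others, and the claim follows.

For such a $t$ put
$$\Delta_v(t)=\ell_v(\tilde u)+\ell_v(\tilde t)+\ell_v(\tilde x)-\ell_v(\tilde u\tilde t\tilde x).$$
Submultiplicativity gives $0\le\Delta_v(t)\le2\rho_v(\tilde u)+2\rho_v(\tilde t)$. We also have $\ell(\tilde u\tilde t\tilde x)=\ell(\tilde t'\tilde x')\le2h+\ell(\tilde x)$. If $C_1\ge24m$, it follows that
$$\sum_vn_v\min\{\Delta_v(t),2\rho_v(\tilde u)\}\ge\frac D{2m}-6h\ge\frac D{4m}.$$

Give the disjoint union of the intervals $[0,2\rho_v(\tilde u)]$ the measure $n_v\,dr$ on each. Its total mass is $2D$, and the set $\{r\le\Delta_v(t)\}$ occupies a fraction at least $1/(8m)$.

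Suppose there were $8mq$ such elements $t$. A random point would lie in at least $q$ of their sets on average. Since $\binom jq\ge j-q+1$, some $q$ of the sets would intersect in a fraction at least $\binom{8mq}{q}^{-1}$. The corresponding $t_1,\dots,t_q$ satisfy
$$\sum_vn_v\min_j\Delta_v(t_j)\ge cD$$
for a constant $c>0$.

Let $z\in\mathbb K^\times$ be the $q\times q$ determinant formed from the entries of $t_1,\dots,t_q$. It is unchanged when all $t_j$ are multiplied on the left and right by fixed elements of $\mathrm{SL}_m$. At a place $v$, take Cartan decompositions $\tilde u=k_1\operatorname{diag}(\alpha)k_2$ and $\tilde x=k_3\operatorname{diag}(\alpha')k_4$. Then
$$\|\tilde u\tilde t_j\tilde x\|_v\ge\|\tilde u\|_v\,\|\tilde x\|_v\,|(k_2\tilde t_jk_3)_{11}|_v.$$
So this entry has absolute value at most $e^{-\Delta_v(t_j)}\|\tilde t_j\|_v$. Every term of the determinant contains one such entry. Hence
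$$\log|z|_v\le\kappa_v-\min_j\Delta_v(t_j)+\sum_j\ell_v(\tilde t_j),$$
where $\kappa_v=\log q!$ at archimedean places and $\kappa_v=0$ elsewhere. The product formula gives $cD\le\log q!+2qh$. Since $h\ge h_0$, this is impossible when $C_1$ is large. ∎

**Claim 2.** Let $k=\lceil18C_1^2\rceil$ and $u=s_1s_2^{-1}\cdots s_{2k-1}s_{2k}^{-1}$, with the $s_j$ independent and uniform in $R$. Then $\operatorname{dist}(o,uo)<C_1h$ with probability at most $2N^{-1/4^k}$.

*Proof.* Call such words *short*, and suppose their density is larger than stated. For any $c\in\mathbb G$, any $s'\in R$ and either sign, fewer than $N$ elements $s\in R$ satisfy $\operatorname{dist}(s^{\pm1}c,s'^{\pm1}c)<h$. Otherwise $R$ would contain an $N$-subset of radius less than $h$. A random pair $(s,s')$ therefore satisfies this inequality with probability at most $1/N$.

Following the box argument of Erdős [24], we choose two letters $\gamma_j,\gamma_j'$ for each position $j$, starting from $j=2k$. Letters lie in $R$ or $R^{-1}$, according to the position. Set $c_{2k}=o$.

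When we reach position $j$, let $\eta$ be the density of those prefixes of length $j$ whose continuations by the chosen letters are all short. For a random pair of letters, consider the prefixes of length $j-1$ that both letters extend to such a prefix. By Cauchy–Schwarz their expected density is at least $\eta^2$. So we can choose a pair with
$$\operatorname{dist}(\gamma_jc_j,\gamma'_jc_j)\ge h$$
and new density at least $\eta^2-1/N$. Let $c_{j-1}$ be the midpoint of these two points at every place.

After $l\le2k$ steps the density is at least $2N^{-2^l/4^k}>0$. Hence every word $g_1\cdots g_{2k}$ with $g_j\in\{\gamma_j,\gamma_j'\}$ is short.

Choose such a word uniformly, and fix a place $v$. Put
$$D_j=d_v(o,g_1\cdots g_jc_j),\qquad\delta_j=\tfrac12d_v(\gamma_jc_j,\gamma_j'c_j),\qquad\sigma_v^2=\sum_j\delta_j^2.$$
We have $|D_j-D_{j-1}|\le\delta_j$. By (4) and the convexity of distance that it implies, both $D_j$ and $D_j^2-\sum_{l\le j}\delta_l^2$ are submartingales.

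We claim that $\mathbb ED_{2k}\ge\sigma_v/3$. This is clear if $\sigma_v=0$ or $D_0>\sigma_v$. Otherwise let $\tau$ be the first time that $D_j>\sigma_v$, or $2k$ if there is none. Then $D_\tau\le2\sigma_v$. Optional stopping and Markov's inequality give
$$2\sigma_v\,\mathbb ED_\tau\ge\mathbb ED_\tau^2\ge\sigma_v^2\,\mathbb P(D_\tau\le\sigma_v)\ge\sigma_v^2-\sigma_v\,\mathbb ED_\tau .$$
So $\mathbb ED_{2k}\ge\mathbb ED_\tau\ge\sigma_v/3$.

Now use $\sigma_v\ge(2k)^{-1/2}\sum_j\delta_j$ and sum over the places:
$$\mathbb E\operatorname{dist}(o,g_1\cdots g_{2k}o)\ge\sqrt{2k}\,h/6\ge C_1h.$$
This contradicts the shortness of all these words. ∎

**Conclusion:** The operator $TT^*$ is positive and $\|f_i\|\le1$. By (5), Jensen's inequality for its spectral measure, and the two claims,
$$(4K^2)^{-2k}\le\langle(TT^*)^kf_i,f_i\rangle=\mathbb E\langle uf_i,f_i\rangle\le2N^{-1/4^k}+16mq/N.$$
Since $k$ depends only on $m$, we conclude that $N\le K^{O(1)}$. ∎
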